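\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\DG}{\Delta_{(i)}/G/1}
\newcommand{\dconv}{\stackrel{\mathrm d}{\rightarrow}}
\newcommand{\oP}{o_{\Prob}}
\newcommand{\OP}{O_{\Prob}}

\title{An option-price heavy-traffic limit for finite-pool queues\\ with strategic customers and an observable workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single-server queue fed by a pool of $n$ customers who watch the workload and choose when to join. Each customer inspects the system at Poisson times, must join by a closing time, and pays his waiting time plus a Lipschitz schedule cost with slope above $-1$. Service times are general with finite variance. We consider perfect equilibria in public strategies: all of them if the schedule cost is nondecreasing, and the symmetric ones otherwise. Such equilibria exist. At a fixed inspection rate, a one-dimensional recursion determines their costs and joining thresholds up to $O(\log n)$ mean service times. When the closing time is critical and the schedule cost has order $\sqrt n$, the workload and the queue length, divided by $\sqrt n$, converge to the time value of an American option on the server's overtime. With waiting costs alone the limit is Bachelier's call price, a martingale that stays positive before the closing time.
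\end{abstract}

\section{Introduction}

Boarding gates, polling stations and walk-in clinics serve a finite population during a finite period. The basic model for such systems is the $\DG$ queue of Honnappa, Jain and Ward \cite{HJW}, in which $n$ customers draw their arrival times independently from a given distribution. Bet, van der Hofstad and van Leeuwaarden \cite{BHL} found its heavy-traffic limit for exponential arrival times, and Bet \cite{Bet} extended it to general arrival distributions. The queue has order $n^{1/3}$, and the limit is a reflected Brownian motion with parabolic drift.

In that model a customer joins when his clock rings, however long the line is. A customer who can see the waiting time may prefer to look again later. Because the pool is finite, this decision has a special feature: everybody who joins now is one competitor fewer later. Here we ask what the heavy-traffic limit becomes when all customers take this decision optimally.

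The answer is a different kind of process. Suppose that customers see the workload, inspect it often enough, care only about waiting, and must join by a critical closing time. We prove that, in every equilibrium and up to $o(\sqrt n)$, \emph{the current waiting time equals the conditional expectation of the server's overtime}. The rescaled queue therefore converges to the price of a European call on a Brownian motion. If customers also have preferences of order $\sqrt n$ over their time of service, then in symmetric equilibria the option becomes American, and the underlying Brownian motion is reflected at the exercise boundary (Theorem~\ref{th:limit}). These limits follow from a non-asymptotic solution of the game with logarithmic error, valid at any load (Theorem~\ref{th:game}).

The choice of arrival times was modelled by Vickrey \cite{Vickrey} for a fluid and by Glazer and Hassin \cite{GH} for a stochastic queue. Juneja and Shimkin \cite{JSh} proved uniqueness and a fluid limit for the stochastic game with exponential service, and Honnappa and Jain \cite{HJ} proposed diffusion limits as the next step. Haviv and Ravner \cite{HR} survey the area. In these models customers commit to an arrival time without seeing the queue. This is also so in \cite{APL}, where information arrives before the choice is made. Postponement after seeing the queue was studied by Cui, Su and Veeraraghavan \cite{CSV} in a stationary system. We know of no earlier diffusion limit for the finite-pool game with an observable queue.

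Several of our ideas come from elsewhere. Poisson opportunities to act before a deadline are the device of revision games \cite{KK}. The principle that preemption makes everybody as badly off as the last mover is the rent equalization of Fudenberg and Tirole \cite{FT}; see \cite{AS} for many players. The link between competitive equilibrium, optimal stopping and reflection was found for irreversible investment by Leahy \cite{Leahy} and by Baldursson and Karatzas \cite{BK}. The difficulty here is that rents are not exactly equalized. Inspections are random and service times make the state jump, so each of the $n$ customers can obtain a rent, and errors of order one per customer would swamp the diffusion scale. We construct a barrier for the equilibrium equations which shows that a stage with $k$ customers left contributes only $O(1/k)$. It requires neither uniqueness nor any regularity of the equilibrium.

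Section~\ref{sec:model} defines the game and states the two theorems, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:little} passes from the workload to the queue length. Section~\ref{sec:info} compares the outcome with the game in which the queue is hidden, and Section~\ref{sec:concl} lists what remains open.

\section{The model and the main result}\label{sec:model}

A pool of $n\ge2$ customers needs service from a first-come-first-served server that opens at time $0$. Customers can join during $[t_0,T]$, where $t_0<0<T$, and the server works until all are served. Service requirements are i.i.d.\ copies of a positive random variable $S$ with
\[
\E S=1,\qquad 0<\sigma^2:=\operatorname{Var}S<\infty .
\]
A customer's requirement is unknown to everybody until he joins, and is public from then on. Hence the requirements $S_1,S_2,\ldots$, listed in order of joining, are i.i.d.\ whatever the customers do. We put $\Sigma_j=S_1+\cdots+S_j$.

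Each customer has an independent Poisson clock of rate $\lambda$. When it rings, he either joins the queue or stays in the pool. Those left at time $T$ join then, in uniformly random order. The \emph{history} $h$ lists the identities, joining times and requirements of those who have joined. Let $Y=Y(h)$ be the time at which the server will have finished them, with $Y=0$ for the empty history. A customer who joins at time $t$ starts service at $y=\max\{Y,t\}$ and pays
\begin{equation}
c(t,y)=(y-t)+p(y).
\end{equation}
The \emph{schedule cost} $p:\R\to\R$ is Lipschitz, with $-\beta\le p'\le\gamma$ for some $0\le\beta<1$ and $\gamma\ge0$. The condition $\beta<1$ says that waiting is worse than being early. We set
\[
\kappa=1-\beta,\qquad L=1+\gamma,
\]
and assume that queueing is allowed early enough, namely $t_0\le-Ln$.

A (public) \emph{strategy} of customer $i$ is a Borel function $a_i(h,t)\in[0,1]$, the probability that he joins if his clock rings at time $t$ after history $h$. An \emph{equilibrium} is a profile in which, after every history and at every time, each strategy minimizes its user's expected cost given the others. It is \emph{symmetric} if all customers use the same rule and this rule ignores identities. We call an equilibrium \emph{admissible} if it is symmetric or if $p$ is nondecreasing. Thus, under waiting and tardiness costs, every equilibrium is admissible.

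The \emph{heavy-traffic regime} is
\begin{equation}\label{eq:ht}
T_n=n-x\sqrt n,\qquad p_n(y)=\sqrt n\,P(y/n),\qquad \lambda_n\sqrt n\to\infty .
\end{equation}
Here the law of $S$, the number $x\in\R$ and the $\ell$-Lipschitz function $P:\R\to\R$ are fixed. In this regime we take $n$ large and $\beta=\gamma=1/2$. Let $W^n(t)=(Y-t)^+$ be the workload at time $t\in[0,T_n]$, and put
\[
\hat W^n(t)=W^n(tT_n)/\sqrt n,\qquad t\in[0,1].
\]

To describe the limit, let $B$ be a standard Brownian motion with filtration $(\mathcal F_t)$, and define
\begin{equation}\label{eq:u}
u(t,z)=\sup_{t\le\tau\le1}\E\Big[P(\tau)+\one_{\{\tau=1\}}\big(z+\sigma(B(1)-B(t))\big)^+\Big],
\end{equation}
where the supremum is over stopping times. This is the price of an American option that pays $P(\tau)$ on exercise, and in addition a call if it is held to maturity. Its exercise boundary is
\[
b(t)=\sup\{z:u(t,z)=P(t)\},\qquad \sup\emptyset=-\infty .
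\]
We reflect $x+\sigma B$ upwards at this boundary:
\begin{equation}\label{eq:X}
\hat X(t)=x+\sigma B(t)+\hat I(t),\qquad \hat I(t)=\sup_{0\le s\le t}\big(b(s)-x-\sigma B(s)\big)^+ .
\end{equation}

\begin{theorem}[Scaling limit of the equilibrium workload]\label{th:limit}
Assume \eqref{eq:ht}, and choose any admissible equilibrium for each $n$. Then
\begin{equation}
\hat W^n\dconv\hat W\quad\text{in }(\mathcal D,J_1),\qquad\text{where}\quad \hat W(t)=u(t,\hat X(t))-P(t).
\end{equation}
The limit is continuous and satisfies
\begin{equation}\label{eq:mart}
\hat W(t)=\E[\hat W(1)\mid\mathcal F_t]+P(1)-P(t).
\end{equation}
Each customer's expected cost is $\sqrt n\,u(0,x)+o(\sqrt n)$, uniformly over the customers.
\end{theorem}

\textbf{Notation.}\quad $(\mathcal D,J_1)$ is the Skorokhod space of c\`adl\`ag functions on $[0,1]$; see \cite{Bill}. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. The symbols $\oP$ and $\OP$ refer to $n\to\infty$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Relations between derivatives of Lipschitz functions hold almost everywhere.

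\medskip
\textbf{The limit process.}\quad Note that $W^n(T_n)$ is the server's overtime. If $P=0$, then $b=-\infty$ on $[0,1)$, and for $t<1$
\begin{equation}\label{eq:bach}
\hat W(t)=\sigma\sqrt{1-t}\,\big(\zeta_t\Phi(\zeta_t)+\varphi(\zeta_t)\big),\qquad
\zeta_t=\frac{x+\sigma B(t)}{\sigma\sqrt{1-t}} .
\end{equation}
This is Bachelier's price of the claim $(x+\sigma B(1))^+$.

Suppose instead that customers prefer late service, with $P'\le-\alpha<0$. The function $\psi(z)=\alpha\sigma^{-2}\big((z+\sigma^2/(4\alpha))^+\big)^2$ dominates $z^+$, and $P(t)+\psi(z+\sigma B(t))$ is a supermartingale. Hence $b\ge-\sigma^2/(4\alpha)$, and the limit is the same for all $x\le-\sigma^2/(4\alpha)$. Beyond that point, extra opening hours of order $\sqrt n$ do not shorten the rescaled queue.

\medskip
\textbf{The equilibrium for a finite pool.}\quad The least possible cost of starting service at time $y$ is
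\[
\pi(y)=p(y)+(y-T)^+ .
\]
Define $v_1(y)=\inf_{z\ge y}\pi(z)$ and, for $k\ge2$,
\begin{equation}\label{eq:rec}
g_k(y)=\E\,v_{k-1}(y+S),\qquad v_k(y)=\inf_{z\ge y}\max\{\pi(z),g_k(z)\}.
\end{equation}
The recursion has the following meaning. Suppose that $k$ customers remain and the server is free from time $y$. Competition drives the cost of the next place up to the cost $g_k$ of missing it. That cost cannot be less than $\pi$, and the place may be left unused until a later time $z$. If $p$ is nondecreasing, then simply $v_k(y)=\E\,\pi(y+\Sigma_{k-1})$, the expected cost of being last.

\begin{theorem}[Solution of the game up to a logarithmic error]\label{th:game}
For all $n,T,\lambda,p$ as above, a symmetric equilibrium exists. There is a constant $K$, depending only on $\beta,\gamma,\sigma$, such that every admissible equilibrium has the following properties, with $\theta=K(\log n+1/\lambda)$.
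\begin{itemize}
\item[(a)] Each customer's expected cost lies in $[v_n(0)-\theta,\;v_n(0)+L/\lambda]$.
\item[(b)] After every history $h$ that leaves $k$ customers in the pool, for each of them and almost every $t$,
\[
a_i(h,t)=\begin{cases}1&\text{if }c(t,y)<v_k(y)-\theta,\\ 0&\text{if }c(t,y)>v_k(y)+L/\lambda.\end{cases}
\]
\end{itemize}
\end{theorem}

\textbf{The scaling exponents.}\quad Informally, the total work is $n$ with fluctuations of order $\sqrt n$. The overtime is therefore of order $\sqrt n$, and random on that scale, when $T-n$ is of order $\sqrt n$. By Theorem~\ref{th:game} it sets the scale of the queue during the whole day. The schedule cost in \eqref{eq:ht} has the same order, and the condition on $\lambda_n$ makes $\theta=o(\sqrt n)$.

\medskip
\textbf{Comparison with known results.}\quad In \cite{BHL,Bet} the critical phase involves the first $n^{2/3}$ customers, the limit contains both arrival and service noise, and it keeps returning to zero. Here the critical phase involves the whole pool, and the randomness of the clocks leaves no trace in the limit. The process \eqref{eq:bach} is strictly positive on $[0,1)$ and solves $\mathrm d\hat W=\sigma\Phi(\zeta_t)\,\mathrm dB$. Thus the customers absorb a fraction $1-\Phi(\zeta_t)$ of each service fluctuation by changing their arrival times.

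\section{Proof of Theorems \ref{th:limit} and \ref{th:game}}\label{sec:proof}

\subsection{Overview of the proof}

Between two joinings, the expected costs of the customers in the pool solve ordinary differential equations. We compare these with barriers built from $v_k$, by induction on $k$, and obtain Theorem~\ref{th:game}. For Theorem~\ref{th:limit} we show that $u(t,\hat X(t))$ is a martingale, that the rescaled $v_k$ converge to $u$, and that the realized costs stay close to $v_k$. It remains to control the idle time. A pathwise argument bounds it from above, and a comparison of expectations shows that the resulting bound on the costs is attained.

\subsection{The equilibrium equation}

Fix a profile and a history $h$ that leaves $k\ge1$ customers in the pool. Let $t$ run from the last joining time in $h$ (or from $t_0$) to $T$, and write $y=\max\{Y(h),t\}$ and $c=c(t,y)$. For $i$ in the pool, let $C_i(t)$ be his expected cost given that the history at time $t$ is $h$. Let $G_{ij}(t)$ be his expected cost if, in addition, another pool customer $j$ joins at time $t$; this includes an average over the requirement of $j$. These functions are bounded in $t$. Conditioning on the next joining shows that $C_i$ is the unique Lipschitz solution of
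\begin{equation}\label{eq:ode}
C_i'=\lambda a_i(C_i-c)+\lambda\sum_{j\ne i}a_j(C_i-G_{ij}),\qquad
C_i(T)=\frac1k\sum_{r=0}^{k-1}\E\,\pi(y+\Sigma_r).
\end{equation}

\begin{lemma}[Characterization and existence]\label{lem:exist}
A profile is an equilibrium if and only if, for all $h$, all $i$ in the pool and almost all $t$,
\begin{equation}\label{eq:br}
a_i(C_i-c)=(C_i-c)^+ .
\end{equation}
A symmetric equilibrium exists.
\end{lemma}

\begin{proof}
Let $i$ switch to $\tilde a_i$, with costs $\tilde C_i$ and $\tilde G_{ij}$. Then $H=\tilde C_i-C_i$ vanishes at $T$, and
\[
H'=\lambda\Big(\tilde a_i+\sum_{j\ne i}a_j\Big)H+\lambda(\tilde a_i-a_i)(C_i-c)-\lambda\sum_{j\ne i}a_j(\tilde G_{ij}-G_{ij}).
\]
If \eqref{eq:br} holds, induction on $k$ gives $H\ge0$. If it fails at $h$, take $\tilde a_i=\one_{\{C_i>c\}}$ at $h$ and $\tilde a_i=a_i$ at other histories. Then $H<0$ at the initial time. This proves the characterization.

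We now construct a symmetric rule $a_k(t,y)$ and its cost $C_k(t,y)$, for $y\ge t^+$, by induction on $k$. The function $G(t,y)=\E\,C_{k-1}(t,y+S)$ is Borel and locally bounded; it is not needed for $k=1$. We must solve
\[
C'=\lambda a\,[kC-c-(k-1)G]
\]
with the terminal value in \eqref{eq:ode}, with $a=1$ on $\{C>c\}$ and $a=0$ on $\{C<c\}$.

First work on the diagonal $y=t\in[0,T]$. Solve the equation with $a=\min\{1,(C-c)^+/\varepsilon\}$. The solutions are bounded and Lipschitz uniformly in $\varepsilon$. Along a sequence $\varepsilon\to0$ they converge uniformly, and the functions $a$ converge weakly in $L^2$. The limits have the required properties.

Next fix $y\ge0$ and start from the known value at $t=\min\{y,T\}$. Solve backwards with $a=1$ until $C\le c$ first holds, and take $a=0$ at all earlier times. At those times $C$ is constant, while $c$ increases as $t$ decreases, so \eqref{eq:br} holds. This construction is Borel in $(t,y)$.
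\end{proof}

\subsection{Properties of the recursion}

\begin{lemma}\label{lem:v}
The functions $v_k$ and $g_k$ are nondecreasing and $L$-Lipschitz. Moreover:
\begin{itemize}
\item[(i)] $v_{k-1}\le g_k\le v_k\le v_{k-1}+L$ for $k\ge2$;
\item[(ii)] $v_k(y)=g_k(y)$ for $k\ge2$, if $v_k(y)>\pi(y)$ or if $p$ is nondecreasing;
\item[(iii)] $v_k$ is locally constant on $\{v_k<\pi\}$;
\item[(iv)] $v_k(y)=\E\,\pi(y+\Sigma_{k-1})$ for $y\ge T$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\pi$ is $L$-Lipschitz and has slope at least $\kappa$ on $[T,\infty)$. The operations in \eqref{eq:rec} preserve the Lipschitz constant and produce nondecreasing functions. Monotonicity gives the first two inequalities in (i). For the third, put $g_1=-\infty$ and note that $g_k\le v_{k-1}+L\le\max\{\pi,g_{k-1}\}+L$. Part (ii) follows from $g_k\le v_k\le\max\{\pi,g_k\}$, since $g_k\ge v_1=\pi$ when $p$ is nondecreasing. The same argument on $[T,\infty)$ gives (iv). In (iii), points $z$ near $y$ do not affect the infimum, by continuity of $\pi$.
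\end{proof}

The \emph{discount} available in state $(k,t,y)$ is
\[
D=v_k(y)-c(t,y).
\]
Between joinings, $D'=1$ when $t<Y$, and $D'=v_k'-p'$ when $t>Y$. Also $c\ge\pi(y)\ge v_1(y)$. With Lemma~\ref{lem:v}(i) this gives
\begin{equation}\label{eq:D}
D'\le2L,\qquad D\le L(k-1).
\end{equation}
For $k\ge2$, a joining with requirement $S$ changes $D$ into $D-\xi$, where
\[
\xi=[v_k(y)-v_{k-1}(y+S)]+[c(t,y+S)-c(t,y)].
\]
The first bracket has mean $v_k(y)-g_k(y)\ge0$ and lies in $[-LS,L]$. The second lies in $[\kappa S,LS]$. Therefore
\begin{equation}\label{eq:xi}
\E\xi\ge\kappa,\qquad|\xi|\le L(1+S),\qquad\E\xi^2\le\nu:=L^2(4+\sigma^2).
\end{equation}

\subsection{The barriers and the proof of Theorem \ref{th:game}}

Put $k_0=\lceil32\nu/\kappa^2+8L/(\kappa\lambda)\rceil$ and $m_k=\kappa k/8$. Let $\theta_k=Lk_0$ for $k\le k_0$, and
\[
\theta_k=\theta_{k-1}+\delta_k,\qquad\delta_k=\frac{\nu}{2m_{k-1}}=\frac{4\nu}{\kappa(k-1)}\qquad\text{for }k>k_0 .
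\]
We choose $K$ so that $\theta_n\le\theta=K(\log n+1/\lambda)$. Define
\[
\eta_k(z)=z^+-m_k\big(1-e^{-z^+/m_k}\big),\qquad U_k(D)=\theta_k+\eta_k(D-\theta_k).
\]
Then $\eta_k'(z)=1-e^{-z^+/m_k}$ is $1/m_k$-Lipschitz, and
\begin{equation}\label{eq:U}
(D-U_k(D))^+=m_kU_k'(D)\le m_k .
\end{equation}

\begin{lemma}[Drift of the barrier]\label{lem:drift}
If $k>k_0$ and $\xi$ satisfies \eqref{eq:xi}, then for all $D\in\R$,
\[
(k-1)\big[U_k(D)-\E\,U_{k-1}(D-\xi)\big]\ge(m_k+2L/\lambda)\,U_k'(D).
\]
\end{lemma}

\begin{proof}
Let $z=D-\theta_k$. Since $\delta_k\le\kappa/8$, we have $\E(\xi-\delta_k)^2\le\nu$. Taylor's formula gives
\[
\E\,\eta_{k-1}(z+\delta_k-\xi)\le\eta_{k-1}(z)-\tfrac78\kappa\,\eta_{k-1}'(z)+\frac{\nu}{2m_{k-1}} .
\]
The derivative of $m(1-e^{-z^+/m})$ with respect to $m$ is at most $1-e^{-z^+/m}$. Hence $\eta_{k-1}(z)-\eta_k(z)\le\frac18\kappa\,\eta_{k-1}'(z)$. Using the definition of $\delta_k$, we obtain
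\[
U_k(D)-\E\,U_{k-1}(D-\xi)\ge\tfrac34\kappa\,\eta_{k-1}'(z)\ge\tfrac34\kappa\,U_k'(D).
\]
Finally, $\frac34\kappa(k-1)\ge\frac38\kappa k=m_k+\frac14\kappa k\ge m_k+2L/\lambda$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
In an admissible equilibrium, after every history that leaves $k$ customers in the pool and for every $t$,
\[
v_k(y)-U_k(D)\le C_i(t)\le v_k(y)+L/\lambda .
\]
\end{lemma}

\begin{proof}
We prove both bounds by induction on $k$. Write $V(t)=v_k(y(t))$, which is Lipschitz and nondecreasing.

\emph{Upper bound.} Let $H=C_i-V-L/\lambda$. By Lemma~\ref{lem:v}(iv), $H(T)\le0$. The induction hypothesis gives $G_{ij}\le g_k(y)+L/\lambda\le V+L/\lambda$; there is no such term for $k=1$. So on $\{H>0\}$, equations \eqref{eq:ode} and \eqref{eq:br} give $C_i'\ge\lambda(C_i-c)^+$.

By Lemma~\ref{lem:v}(iii), $V'=0$ unless $y=t$ and $V\ge\pi(t)=c$. In that case $C_i-c>L/\lambda$ on $\{H>0\}$, so $C_i'\ge L\ge V'$. Thus $H'\ge0$ on $\{H>0\}$. Together with $H(T)\le0$, this forces $H\le0$.

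\emph{Lower bound.} Let $R=V-\min_iC_i$, and now let $H=R-U_k(D)$. Every customer in the pool eventually pays at least $v_1(y)$, so $R\le L(k-1)$. This settles $k\le k_0$.

Let $k>k_0$. At time $T$, the terminal value in \eqref{eq:ode} gives
\[
D-R=C_i(T)-\pi(y)\ge\kappa(k-1)/2\ge m_k,
\]
so $H(T)\le0$ by \eqref{eq:U}. At almost every $t$ with $H(t)>0$, choose $i$ attaining the minimum. Then $R'=V'-C_i'$ and $C_i-c=D-R$, so
\begin{equation}\label{eq:R}
R'\ge-\lambda(D-R)^++\lambda\sum_{j\ne i}a_j(G_{ij}-C_i).
\end{equation}

We claim that $g_k(y)=V$ if some $a_j$ is positive. For nondecreasing $p$ this is Lemma~\ref{lem:v}(ii). In a symmetric equilibrium, $a_j>0$ implies $c\le C_j=C_i$. Hence $D\ge R>U_k(D)>0$, so $V>c\ge\pi(y)$, and Lemma~\ref{lem:v}(ii) applies again. By the induction hypothesis, whenever $a_j>0$,
\begin{equation}\label{eq:G}
G_{ij}-C_i\ge R-\E\,U_{k-1}(D-\xi)\ge U_k(D)-\E\,U_{k-1}(D-\xi).
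\end{equation}
The right side is nonnegative by Lemma~\ref{lem:drift}. There are two cases.

If $D>R$, then $c<C_j$ for every $j$, so all $a_j$ equal $1$. Also $D-R\le D-U_k(D)=m_kU_k'(D)$. Now \eqref{eq:R}, \eqref{eq:G} and Lemma~\ref{lem:drift} give $R'\ge2L\,U_k'(D)$. Thus $H'\ge0$ by \eqref{eq:D}.

If $D\le R$, then $R'\ge0$ by \eqref{eq:R} and \eqref{eq:G}. By \eqref{eq:D} and \eqref{eq:U},
\[
H'\ge-2L\,U_k'(D)=-\frac{2L}{m_k}(D-U_k(D))^+\ge-\frac{2L}{m_k}H .
\]

In both cases $e^{2Lt/m_k}H(t)$ has a nonnegative derivative where it is positive. Since $H(T)\le0$, we conclude that $H\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:game}]
Existence is in Lemma~\ref{lem:exist}. At time $t_0$ we have $y=0$ and
\begin{equation}\label{eq:start}
D=v_n(0)-p(0)+t_0\le L(n-1)+t_0<0 .
\end{equation}
Hence $U_n(D)=\theta_n$, and Lemma~\ref{lem:comp} gives (a). If $D>\theta\ge\theta_k$, then $U_k(D)<D$, so $C_i>c$. If $D<-L/\lambda$, then $C_i<c$. Now (b) follows from \eqref{eq:br}.
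\end{proof}

\subsection{The limit process}

Representations like \eqref{eq:rep} below are known in singular control; see \cite{EK,BE}. We give a direct proof that needs no smoothness of the boundary.

\begin{lemma}[The limit is a martingale]\label{lem:mart}
The function $u$ is uniformly continuous, and is convex, nondecreasing and $1$-Lipschitz in $z$. It satisfies $u(t,z)-P(t)\ge(z-\ell)^+$. The process $\hat V(t)=u(t,\hat X(t))$ is continuous, $\hat V(0)=u(0,x)$, and
\[
\hat V(t)=P(1)+\E[\hat X(1)\mid\mathcal F_t].
\]
\end{lemma}

\begin{proof}
The properties in $z$ hold for each stopping time in \eqref{eq:u}. The choices $\tau=t$ and $\tau=1$ give the lower bound. For $s<t$, restricting the problem at time $s$ to $\tau\ge t$ loses at most $\ell(t-s)$, and the restricted value is $\E\,u(t,z+\sigma B(t-s))$. So
\[
|u(s,z)-u(t,z)|\le\ell(t-s)+\sigma\sqrt{t-s}.
\]
It follows that $\{u=P\}=\{z\le b(t)\}$ is closed. Thus $b$ is upper semicontinuous, with $b\le\ell$ and $b(1)=0$.

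Define
\[
\Gamma_t=\max_{t\le s\le1}\big\{b(s)-\sigma(B(s)-B(t))\big\},
\]
which is integrable and independent of $\mathcal F_t$. We use the following fact \cite[Corollary 2.9]{PS}. In a finite-horizon Markov stopping problem with an integrably dominated, upper semicontinuous gain and a lower semicontinuous value, the first time at which value and gain agree is optimal. In \eqref{eq:u} this time, $\tau_z$, is the first $s\ge t$ with $z+\sigma(B(s)-B(t))\le b(s)$, or $1$ if there is none. Hence
\begin{equation}\label{eq:opt}
u(t,z)=\E\Big[P(\tau_z)+\one_{\{z>\Gamma_t\}}\big(z+\sigma(B(1)-B(t))\big)\Big].
\end{equation}
Using $\tau_z$ at another starting point $z'$ gives $u(t,z')\ge u(t,z)+(z'-z)\Prob(\Gamma_t<z)$. So the convex functions $u(t,\cdot)$ and $\E\max\{\cdot,\Gamma_t\}$ have a common subgradient at every point, and differ by a constant. Letting $z\to\infty$ in \eqref{eq:opt} identifies it:
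\begin{equation}\label{eq:rep}
u(t,z)=P(1)+\E\max\{z,\Gamma_t\}.
\end{equation}
By \eqref{eq:X}, $\hat X(1)=\sigma(B(1)-B(t))+\max\{\hat X(t),\Gamma_t\}$. With \eqref{eq:rep} this proves the martingale identity.

Finally, $\hat I$ is nondecreasing, and right-continuous because $b$ is upper semicontinuous. At a jump, $\hat X(t-)<\hat X(t)=b(t)$, so $\hat V(t-)=P(t)=\hat V(t)$. The same argument at time $0$ gives $\hat V(0)=u(0,x)$.
\end{proof}

\subsection{Convergence of the recursion}

For the rest of Section~\ref{sec:proof} we assume \eqref{eq:ht}. For $1\le j\le n$ put
\[
f_j(z)=n^{-1/2}\,v_{n-j+1}\big(j+(z-x)\sqrt n\big).
\]

\begin{lemma}\label{lem:value}
There are numbers $\varepsilon_n\to0$ such that $|f_j(z)-u(j/n,z)|\le\varepsilon_n(1+|z|)$ for all $j$ and $z$.
\end{lemma}

\begin{proof}
Let $\bar S=(S-1)/\sqrt n$ and $\varepsilon=\ell/\sqrt n\le1/2$. The recursion \eqref{eq:rec} becomes
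\[
f_n(z)=\inf_{z'\ge z}\pi_n(z'),\qquad f_j(z)=\inf_{z'\ge z}\max\{\pi_j(z'),\E f_{j+1}(z'+\bar S)\},
\]
where
\[
\pi_j(z)=P\Big(\frac jn+\frac{z-x}{\sqrt n}\Big)+\Big(z-\frac{n-j}{\sqrt n}\Big)^+ .
\]
Let $(Z_r)_{j\le r\le n}$ be a random walk with $Z_j=z$ and steps distributed as $\bar S$. By Doob's inequality, $\E\max_r|Z_r|\le|z|+2\sigma$. Define
\[
s_j(z)=\sup_{j\le\tau\le n}\E\big[P(\tau/n)+\one_{\{\tau=n\}}Z_n^+\big].
\]
We first show that
\begin{equation}\label{eq:fs}
|f_j(z)-s_j(z)|\le\varepsilon(|z|+|x|+2\sigma+2\ell).
\end{equation}

We have $s_j(z)\ge\max\{P(j/n),P(1)+z\}$ and $P(j/n)-(n-j)/\sqrt n\le P(1)$. Hence $\pi_j(z)\le s_j(z)+\varepsilon|z-x|$. Taking $z'=z$ in the recursion gives $f_j(z)\le\sup_\tau\E\,\pi_\tau(Z_\tau)$. Since $s_r(Z_r)$ is a supermartingale, the upper bound in \eqref{eq:fs} follows.

For the lower bound, consider the nondecreasing gains
\[
\psi_n(z)=P(1)+z^+-\varepsilon(|z|+|x|),\qquad \psi_j(z)=P(j/n)-\varepsilon(z^-+|x|+2\ell)\quad(j<n).
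\]
Their value $\underline s_j(z)=\sup_\tau\E\,\psi_\tau(Z_\tau)$ is nondecreasing, and is at least $s_j(z)$ minus the right side of \eqref{eq:fs}. Clearly $\psi_n\le\pi_n$, so $\underline s_n\le f_n$. Let $j<n$. If $z\le2\ell$, then $\psi_j(z)\le\pi_j(z)$. If $z>2\ell$, then
\[
\E\,\underline s_{j+1}(z+\bar S)\ge\E\,\psi_n(Z_n)\ge P(1)+z/2-\varepsilon|x|\ge\psi_j(z).
\]
In both cases $\underline s_j(z)\le\max\{\pi_j(z),\E\,\underline s_{j+1}(z+\bar S)\}$. Monotonicity and backward induction give $\underline s_j\le f_j$. This proves \eqref{eq:fs}.

It remains to compare $s_j$ with $u(j/n,\cdot)$. Fix $N$, and choose an integer grid from $j$ to $n$ with at most $N$ steps, each of length at most $n/N+1$. Restrict stopping to this grid, rescaled by $1/n$ in the Brownian problem. Rounding stopping times upwards shows that each value drops by at most $\ell(1/N+1/n)$. Both restricted values are computed by backward recursions on $1$-Lipschitz functions, which differ only in the laws of the increments. So they differ by at most
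\[
N\max_{m\le n}\mathcal W_1\big((\Sigma_m-m)/\sqrt n,\ \sigma B(m/n)\big),
\]
where $\mathcal W_1$ is the Wasserstein distance. This tends to zero, because the central limit theorem holds in $\mathcal W_1$. Letting $N\to\infty$ gives $\sup_{j,z}|s_j(z)-u(j/n,z)|\to0$.
\end{proof}

\subsection{Convergence of the discounts}

Let the $j$th customer to join do so at time $t_j$ and start service at time $y_j$. His waiting time, cost and discount are
\[
w_j=y_j-t_j,\qquad c_j=w_j+p_n(y_j),\qquad D_j=v_{n-j+1}(y_j)-c_j .
\]
Customers who join at $T_n$ are treated as joining one after another, with no time in between.

\begin{lemma}\label{lem:disc}
The variables $D_n^*=n^{-1/2}\max_j|D_j|$ tend to zero in probability and are bounded in $L^2$.
\end{lemma}

\begin{proof}
If $t_j<T_n$, then $D_j\ge-L/\lambda_n$ almost surely, by Theorem~\ref{th:game}(b). If $t_j=T_n$, then $c_j=\pi(y_j)=v_1(y_j)$, so $D_j\ge0$. Since $\theta=o(\sqrt n)$, it remains to bound $J_j=(D_j-\theta)^+$. By \eqref{eq:D}, $J_j=0$ for $j>n-k_0$, so let $j\le n-k_0$.

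Let $\mathcal G_j$ be generated by the history of the first $j$ joinings, and let $\xi_j$ be the drop of $D$ at the $j$th. Let $e_j$ be the amount of time in $(t_{j-1},t_j)$ during which $D>\theta$. During that time every ring leads to a joining. Hence, given $\mathcal G_{j-1}$, $e_j$ is stochastically dominated by an exponential variable of rate $\lambda_n(n-j+1)\ge8L/\kappa$. By \eqref{eq:D} and \eqref{eq:start},
\[
J_j\le(J_{j-1}-\xi_{j-1})^++2Le_j,\qquad J_0=\xi_0=0 .
\]
Put $\chi_j=2Le_j-\xi_j$. By \eqref{eq:xi}, $\E[\chi_j\mid\mathcal G_{j-1}]\le-\kappa/2$, and $\E[\chi_j^2\mid\mathcal G_{j-1}]$ is bounded by a constant. Let $N_j=\sum_{r\le j}(\chi_r-\E[\chi_r\mid\mathcal G_{r-1}])$, stopped at $n-k_0$. Iterating the recursion gives
\begin{equation}\label{eq:J}
\max_jJ_j\le L\big(1+\max_{j\le n}S_j\big)+\max_{0\le i\le j\le n}\big\{N_j-N_i-\kappa(j-i)/2\big\}.
\end{equation}
Doob's inequality now gives the $L^2$ bound.

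Finite variance implies $\max_jS_j=\oP(\sqrt n)$, and $\max_je_j=\OP(\log n)$. So the largest jump of the martingale $N_{\lfloor n\cdot\rfloor}/\sqrt n$ tends to zero in probability. Its predictable quadratic variation grows by $O(t-s+1/n)$ on $[s,t]$. Square-integrable martingales started at zero, with $C$-tight predictable quadratic variations and vanishing largest jumps, are $C$-tight \cite[VI.4.13 and VI.3.26]{JS}.

In \eqref{eq:J}, the pairs with $j-i\le\delta n$ contribute at most $\sqrt n$ times the modulus of continuity of this martingale at scale $\delta$. The other pairs contribute at most $2\max_j|N_j|-\kappa\delta n/2$, which is negative with probability tending to one. Letting $n\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:limit}}

Continuity and \eqref{eq:mart} follow from Lemma~\ref{lem:mart}, since $\hat W(1)=\hat X(1)\ge0$. By Lemma~\ref{lem:value}, $v_n(0)/\sqrt n=f_1(x-n^{-1/2})\to u(0,x)$. Theorem~\ref{th:game}(a) then gives the claim about expected costs. We prove the convergence in four steps.

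\medskip
\emph{Step 1: a priori bounds.} Define
\[
M_j=\frac{\Sigma_{j-1}-j}{\sqrt n},\qquad I_j=\frac{y_j-\Sigma_{j-1}}{\sqrt n},\qquad X_j=x+M_j+I_j=x+\frac{y_j-j}{\sqrt n}.
\]
Here $I_j$ is the rescaled idle time up to $y_j$, so it is nondecreasing from $I_0=0$. By Lemma~\ref{lem:value}, after enlarging $\varepsilon_n$,
\begin{equation}\label{eq:approx}
\Big|\frac{c_j}{\sqrt n}-u(j/n,X_j)\Big|+\Big|\frac{p_n(y_j)}{\sqrt n}-P(j/n)\Big|\le D_n^*+\varepsilon_n(1+|X_j|).
\end{equation}
Call $j$ an \emph{idle index} if $I_j>I_{j-1}$. Then $w_j=0$, so
\begin{equation}\label{eq:idle}
u(j/n,X_j)-P(j/n)\le D_n^*+\varepsilon_n(1+|X_j|).
\end{equation}
The left side is at least $X_j-\ell$. Once $\varepsilon_n\le1/2$, it follows that $X_j\le2(\ell+1+D_n^*)$ at idle indices. Since $I_j$ increases only at such indices,
\begin{equation}\label{eq:Xbound}
\max_j|X_j|\le2(\ell+1+D_n^*)+2|x|+2\max_j|M_j| .
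\end{equation}
This is bounded in $L^2$. Hence $\rho_n=D_n^*+\varepsilon_n(1+\max_j|X_j|)$ tends to zero in $L^1$.

By Donsker's theorem and Skorokhod's representation theorem, we may place $B$ and all the systems on one probability space so that, almost surely,
\[
\max_j|M_j-\sigma B(j/n)|\to0,\qquad\rho_n\to0 .
\]
Put $d_j=u(j/n,X_j)-\hat V(j/n)$. Then $\max_j|d_j|$ is bounded in $L^2$.

\medskip
\emph{Step 2: upper bound.} We show that $\max_jd_j^+\to0$ almost surely. By compactness it suffices to consider indices $j_n$ with $j_n/n\to t$ along a subsequence. We claim that $\limsup I_{j_n}\le\hat I(t)$.

Let $i_n\le j_n$ be the last idle index; if there is none, $I_{j_n}=0$. By \eqref{eq:Xbound}, every subsequence has a further subsequence along which $i_n/n\to s\le t$ and $X_{i_n}\to z$. By \eqref{eq:idle}, $u(s,z)=P(s)$, that is, $z\le b(s)$. Therefore
\[
I_{j_n}=I_{i_n}\to z-x-\sigma B(s)\le\hat I(t),
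\]
which proves the claim. Thus $\limsup X_{j_n}\le\hat X(t)$. Since $u$ is continuous and nondecreasing in $z$, and $\hat V$ is continuous, $\limsup d_{j_n}\le0$. By uniform integrability we also get $\E\max_jd_j^+\to0$.

\medskip
\emph{Step 3: lower bound.} The sum $\sum_jc_j$ is the total cost of all customers, so $n^{-3/2}\sum_j\E c_j\to u(0,x)$. Lemma~\ref{lem:mart} gives $\E\hat V(t)=u(0,x)$ for every $t$. By \eqref{eq:approx}, $n^{-1}\sum_j\E d_j\to0$. With Step 2, this yields
\begin{equation}\label{eq:L1}
\frac1n\sum_j\E|d_j|\to0 .
\end{equation}

To make the bound uniform, note that $X_j\ge X_i+M_j-M_i$ for $i\le j$, and $X_j\ge x+M_j$. Recall that $u$ is uniformly continuous and nondecreasing in $z$, that $B$ and $\hat V$ are continuous, and that $\hat V(0)=u(0,x)$. Hence there are random $\omega_n(\delta)\ge0$, with $\lim_{\delta\to0}\limsup_n\omega_n(\delta)=0$ almost surely, such that
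\[
d_j\ge d_i-\omega_n(\delta)\quad(i\le j\le i+\delta n),\qquad d_j\ge-\omega_n(\delta)\quad(j\le\delta n).
\]
For $j>\delta n$, average the first inequality over $i\in[j-\delta n,j]$. We obtain
\[
\min_jd_j\ge-\frac1{\delta n}\sum_i|d_i|-\omega_n(\delta).
\]
By \eqref{eq:L1} and Step 2, $\max_j|d_j|\to0$ in probability. Now \eqref{eq:approx} gives
\begin{equation}\label{eq:wait}
\max_j\big|w_j/\sqrt n-\hat W(j/n)\big|\to0\quad\text{in probability}.
\end{equation}

\medskip
\emph{Step 4: from customers to time.} By \eqref{eq:Xbound} and \eqref{eq:wait}, $\max_j|t_j-j|=\OP(\sqrt n)$. So the number of customers who have joined by time $tT_n$ is $nt+\oP(n)$, uniformly in $t\in[0,1]$. For $s\ge0$,
\[
w_{j+1}\le W^n(s)\le w_j+S_j\qquad\text{if }t_j\le s<t_{j+1},\ 1\le j<n,
\]
and $W^n(s)=0=w_1$ if $s<t_1$. For $t_n\le s\le T_n$, where $t_n$ is the last joining time, the same upper bound holds with $j=n$, and
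\[
W^n(s)\ge(y_n-T_n)^+=w_n+\pi(y_n)-c_n\ge w_n+D_n .
\]
Since $\max_jS_j=\oP(\sqrt n)$, Lemma~\ref{lem:disc}, \eqref{eq:wait} and the continuity of $\hat W$ give $\sup_t|\hat W^n(t)-\hat W(t)|\to0$ in probability. \qed

\section{Sample path Little's Law}\label{sec:little}

Bet \cite{Bet} showed that the workload and the queue length of the critical $\DG$ queue have proportional limits. This remains true here, although arrivals now depend on past service requirements. Let $Q^n(s)$ be the number of customers waiting or in service at time $s$, and let $\hat Q^n(t)=Q^n(tT_n)/\sqrt n$. Recall that $\E S=1$.

\begin{theorem}[Scaling limit of the queue length]
Under the assumptions of Theorem~\ref{th:limit}, $\sup_{t\le1}|\hat Q^n(t)-\hat W^n(t)|\to0$ in probability. In particular $\hat Q^n\dconv\hat W$ in $(\mathcal D,J_1)$.
\end{theorem}

\begin{proof}
Suppose that $j$ customers have joined by time $s\ge0$ and that $q=Q^n(s)$. The workload is $\Sigma_j-\Sigma_{j-q}$ minus the completed part of one service. Hence
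\[
|W^n(s)-q|\le\max_{i\le n}S_i+\big|(\Sigma_j-j)-(\Sigma_{j-q}-(j-q))\big| .
\]
The right side is $\OP(\sqrt n)$ uniformly in $s$, so $\sup_sQ^n(s)=\OP(\sqrt n)$ by Theorem~\ref{th:limit}. The last term is then an increment of a centred random walk over $\oP(n)$ steps. By Donsker's theorem it is $\oP(\sqrt n)$, uniformly in $s$.
\end{proof}

\section{The value of information}\label{sec:info}

Let $p=0$. If the queue is hidden, as in \cite{GH}, customers draw their arrival times independently and the system is a $\DG$ queue. A \emph{static equilibrium} is a continuous distribution function $F$ with $F(T)=1$, together with a number $\bar w_n$, with the following property. When the other $n-1$ customers use $F$, the expected wait of a customer arriving at $t\le T$ is at least $\bar w_n$, with equality on the support of $F$.

\begin{proposition}\label{prop:info}
Let $p=0$. Every static equilibrium satisfies $\bar w_n\ge v_n(0)$. If $T_n=n-x\sqrt n$, every sequence of static equilibria satisfies
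\[
\liminf_{n\to\infty}\frac{\bar w_n}{\sqrt n}\ge\frac1{60(1+|x|)} .
\]
\end{proposition}

\begin{proof}
For $m\ge2$, choose points $q_0<\cdots<q_m\le T$ in the support with $F(q_i)=i/m$. A customer arriving at $q_m$ is last. So $\bar w_n\ge\E(\Sigma_{n-1}-T)^+=v_n(0)$.

Let $\iota(t)$ be the expected idle time in $[0,t^+]$. The expected wait at $t$ is $(n-1)F(t)+\iota(t)-t$, and it equals $\bar w_n$ at each $q_i$. Hence
\[
q_i-q_{i-1}=\frac{n-1}m+\iota(q_i)-\iota(q_{i-1}),\qquad\iota(q_m)\le\bar w_n+T-n+1 .
\]
Some interval $(q_{i-1},q_i]$ therefore has length at most $(n-1)/m+(\bar w_n+T-n+1)/m$. The work $A$ arriving in it is a sum of $n-1$ i.i.d.\ variables with mean $1/m$ and variance $(1+\sigma^2)/m-1/m^2\ge1/(2m)$. The wait at $q_i$ is at least $(A-q_i+q_{i-1})^+$, so
\[
\bar w_n\ge\E(A-\E A)^+-(\bar w_n+T-n+1)/m .
\]
Suppose that $\bar w_n/\sqrt n\to w\le1$ along a subsequence. The central limit theorem gives $w\ge0.28/\sqrt m-(1+|x|)/m$. Taking $m=\lceil64(1+|x|)^2\rceil$ proves the claim.
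\end{proof}

By Theorem~\ref{th:game}(a) with $L=1$, displaying the workload never raises a customer's expected wait by more than $1/\lambda$ over a static equilibrium. Under \eqref{eq:ht} with $x\le0$, the rescaled expected wait with the display tends to $\E(x+\sigma B(1))^+\le\sigma e^{-x^2/(2\sigma^2)}$. Without the display it is at least of order $1/(1+|x|)$. So the limiting ratio of the two waits is unbounded as $x\to-\infty$.

\section{Conclusions}\label{sec:concl}

When a finite pool of customers can watch the workload, competition ties every customer's cost to the expected cost of being served last. For admissible equilibria we have quantified this with a logarithmic error, and we have identified the critical queue as the time value of an option on the overtime. The limit depends on the service law only through its mean and variance. It does not depend on the choice of admissible equilibrium, nor on the inspection rate once $\lambda_n\sqrt n\to\infty$.

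Our results assume that requirements become public on joining. We have not treated customers who see only the number in the queue, inspection rates of order $n^{-1/2}$ in the limit theorem, or asymmetric equilibria when the schedule cost decreases somewhere. We also do not know whether the logarithm in Theorem~\ref{th:game} is necessary.

\end{document}
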